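\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\ld}{\mathsf{load}}
\newcommand{\ts}[1]{{?}_{#1}}
\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}

\title{The finite basis problem for the description logic $\EL$\\
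with concept variables is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concept inclusions that hold in a finite model have a finite basis, both in $\ALC$ and in $\EL$. We ask what happens when inclusions may contain concept variables, ranging over all sets of individuals, and consequences are drawn by substitution and equational reasoning. Our main theorem is that no algorithm decides whether the $\EL$ inclusions with variables that are valid in a given finite model have a finite basis. The problem is $\Sigma^0_2$-hard, already for a fixed signature with 26 role names and no concept names. In modal terms, it is undecidable whether the strictly positive logic of a finite polymodal Kripke frame is finitely axiomatizable. We also consider the fragments of $\ALC$ given by a set of constructors that includes $\top$, $\bot$ and $\sqcap$. In all but two of them, every finite model has a finite basis with variables.
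\end{abstract}

\section{Introduction}

A knowledge base in a description logic (DL) consists of general concept inclusions (GCIs) $C\sqsubseteq D$. In $\ALC$, concepts are formed with the Boolean connectives and the quantifiers $\exists r$ and $\forall r$. The DL $\EL$ keeps only $\top$, $\sqcap$ and $\exists r$. To extract a knowledge base from data, one looks for a \emph{finite basis} of a finite model: finitely many GCIs that hold in the model and entail all the others that do. Baader and Distel~\cite{BD} showed that such bases exist in $\EL$. Aiguier, Atif, Bloch and Hudelot~\cite{AABH} did so for $\ALC$. Hosemann, Jung, Lutz and Rudolph~\cite{HJLR} have since treated inverse roles and guarded dependencies.

The proof in~\cite{AABH} is modelled on Birkhoff's theorem~\cite{Bir} that the identities of a finite algebra \emph{in a bounded number of variables} are finitely based. As noted in~\cite{AABH}, the bound disappears only because GCIs contain no variables. Yet variables are needed for general laws, such as $\exists r.\exists r.x\sqsubseteq\exists r.x$, and DLs with concept variables have been introduced by Hirschbrunn and Kazakov~\cite{HK}. The full counterpart of the algebraic question is therefore whether the inclusions \emph{with variables} that are valid in a finite model have a finite basis. For $\ALC$ they always do, by Baker's theorem~\cite{Bak}. In this paper we prove that for $\EL$ the question is undecidable, and in fact $\Sigma^0_2$-hard.

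The closest earlier result is McKenzie's solution of Tarski's problem~\cite{McK} (see also Willard~\cite{Wil}): it is undecidable whether a finite algebra is finitely based. His algebras are semilattices with specially designed operations of several arguments. Jackson~\cite{Jac27} discusses the search for hardness results in naturally occurring classes, proves NP-hardness for semirings, and reports a recent undecidability proof for semigroups. These results do not cover our setting, where the algebra must be a \emph{full} power set and every non-constant operation other than intersection must be unary and preserve unions. Embedding a hard algebra in a power set is not enough, because the variables then range over all the unintended subsets too. Inclusions with variables in $\EL$ are also the implications of strictly positive modal logic. Kikot, Kurucz, Tanaka, Wolter and Zakharyaschev~\cite{KKTWZ} proved that Kripke completeness of a given finite set of such implications is undecidable. There the axioms are the input, and the frames may be infinite. Here the input is one finite frame.

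We borrow two ideas. From McKenzie comes the use of operations that stay dormant until an irregularity occurs, and then supply enough lattice structure to force a finite basis. From the theory of flat algebras~\cite{Jac08} comes the use of an absorbing zero to express premises inside identities. The undecidability proof does not rely on the results of these papers.

The rest of the paper proceeds as follows. Section~\ref{sec:el} presents $\EL$ with variables. Section~\ref{sec:model} associates a finite model with each counter machine. Section~\ref{sec:fb} shows that this model has a finite basis if the accepting runs of the machine have bounded length. Section~\ref{sec:und} proves the converse and deduces undecidability. Section~\ref{sec:ext} fixes the signature and examines the other fragments of $\ALC$.

\section{The DL $\EL$ with concept variables}\label{sec:el}

\subsection{Syntax and semantics}

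All signatures $(N_C,N_R)$ of concept names and role names are finite.

\begin{definition}[Concepts and schemes]
\textbf{Concepts} are built from $\top$, concept names and variables $x,y,z,\dots$ by means of $\sqcap$ and $\exists r$ for $r\in N_R$. We abbreviate $\exists r.C$ to $r(C)$. A \textbf{scheme} is an inclusion $C\sqsubseteq D$ between concepts.
\end{definition}

\begin{definition}[Validity]
A \textbf{model} $\I$ interprets concept names as subsets of a non-empty domain $\Delta^\I$, and role names as binary relations on it. A \textbf{valuation} $v$ assigns a subset of $\Delta^\I$ to each variable. It determines the extension $C^v$ of each concept in the usual way. A scheme $C\sqsubseteq D$ is \textbf{valid} in $\I$ if $C^v\subseteq D^v$ for all $v$. We write $\Sch(\I)$ for the set of valid schemes, and $\Sch_n(\I)$ for those with at most $n$ variables.
\end{definition}

\begin{example}
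The scheme $x\sqcap r(y)\sqsubseteq r(y\sqcap r(x))$ is valid in $\I$ exactly when $r^\I$ is symmetric.
\end{example}

\subsection{Derivations and bases}

\begin{definition}[Finite basis]
A scheme is \textbf{derivable} from a set $\mathcal T$ of schemes if it can be obtained from substitution instances of members of $\mathcal T$ and of
\[
x\sqsubseteq x,\qquad x\sqsubseteq\top,\qquad x\sqcap y\sqsubseteq x,\qquad x\sqcap y\sqsubseteq y
\]
by the rules
\[
\frac{C\sqsubseteq D\quad D\sqsubseteq D'}{C\sqsubseteq D'}\qquad
\frac{C\sqsubseteq D\quad C\sqsubseteq D'}{C\sqsubseteq D\sqcap D'}\qquad
\frac{C\sqsubseteq D}{r(C)\sqsubseteq r(D)}.
\]
The model $\I$ is \textbf{finitely based} if all of $\Sch(\I)$ is derivable from a finite subset of it.
\end{definition}

This is the calculus of~\cite{KKTWZ}. A scheme is derivable from $\mathcal T$ exactly when it is an ordinary DL consequence of the instances of $\mathcal T$, with variables read as concept names. This follows from the embedding of semilattices with monotone operators into power sets~\cite[Theorem~3]{KKTWZ}. Also, $\I$ is finitely based exactly when the algebra of subsets of $\Delta^\I$, with the $\EL$ operations, has a finite basis of identities. Birkhoff's theorem thus takes the following form.

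\begin{theorem}[\cite{Bir}]\label{th:bir}
If $\I$ is finite, each $\Sch_n(\I)$ is derivable from a finite subset of itself. Hence $\I$ is finitely based if and only if $\Sch(\I)$ is derivable from $\Sch_n(\I)$ for some $n$.
\end{theorem}

\begin{lemma}\label{lem:few}
If $C\sqsubseteq D$ is valid in $\I$ and $D$ has at most $n$ variables, then $C\sqsubseteq D$ is derivable from $\Sch_n(\I)$.
\end{lemma}
\begin{proof}
Form $C'$ from $C$ by substituting $\top$ for the variables that do not occur in $D$. Then $C\sqsubseteq C'$ is derivable by monotonicity, and $C'\sqsubseteq D$ lies in $\Sch_n(\I)$.
\end{proof}

\begin{lemma}\label{lem:helly}
Suppose that each point of $\I$ has at most $N\geq1$ successors under $r$. Then $r(C_1\sqcap\dots\sqcap C_l)$ is equivalent, derivably from $\Sch_{N+1}(\I)$, to the conjunction of the concepts $r(C)$ in which $C$ is a conjunction of at most $N$ of the $C_i$.
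\end{lemma}
\begin{proof}
Let $D_i$ be the conjunction of $x_0,\dots,x_N$ with $x_i$ omitted. The $N$-functionality axiom of~\cite{KKTWZ},
\[
r(D_0)\sqcap\dots\sqcap r(D_N)\sqsubseteq r(x_0\sqcap\dots\sqcap x_N),
\]
is valid because two of the $N+1$ witnesses coincide. For $l>N$, split the $C_i$ into $N+1$ non-empty groups and use induction on $l$.
\end{proof}

\section{Machines, tiles and the associated model}\label{sec:model}

\subsection{Counter machines}

A \emph{machine} $M$ is a nondeterministic machine with three counters whose states are natural numbers. A configuration is a tuple $(m_1,m_2,m_3,m_4)$, where $m_1$ is the state. A transition leads from one state to another and either increments a counter, decrements a positive counter, or checks that a counter is zero. An \emph{accepting run} leads from $(0,0,0,0)$ to state $1$. We call $M$ \textbf{bounded} if the lengths of its accepting runs are bounded.

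\begin{lemma}\label{lem:hard}
Boundedness of machines is $\Sigma^0_2$-hard.
\end{lemma}
\begin{proof}
It is $\Sigma^0_2$-complete whether a Turing machine halts on only finitely many inputs~\cite{Soa}. By Minsky's simulation~\cite{Min}, we can compute from the Turing machine a deterministic program that, started with counters $(0,0,l)$, halts exactly when the Turing machine halts on $l$. Precede this program by a loop that guesses $l$, and accept when it halts. There is one accepting run for each halting input $l$, and its length is at least $l$.
\end{proof}

\subsection{Stores and tiles}

\begin{definition}[Store]
A \textbf{store} is a set of vertices with partial unary functions $\varphi_1,\dots,\varphi_5$, in which each vertex carries at most one of the marks \emph{zero} and \emph{pos}. We let $\varphi_0$ be the identity. Homomorphisms preserve marks, and preserve the functions where these are defined.

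A vertex $s$ has \textbf{value} $l$ if $s,\varphi_5(s),\dots,\varphi_5^{l-1}(s)$ are marked \emph{pos} and $\varphi_5^l(s)$ is marked \emph{zero}. It \textbf{represents} $(m_1,\dots,m_4)$ if $\varphi_i(s)$ has value $m_i$ for $1\le i\le4$.
\end{definition}

Values are unique and are preserved by homomorphisms. The \textbf{tiles} of $M$ are the following pairwise disjoint finite stores.
\begin{itemize}
\item The \emph{start tile} is generated by a vertex $\vout$ that represents $(0,0,0,0)$.
\item The \emph{final tile} is generated by a vertex $\vin$ such that $\varphi_1(\vin)$ has value $1$.
\item Each transition has a \emph{step tile}, generated by vertices $\vin$ and $\vout$. The values of $\varphi_1(\vin)$ and $\varphi_1(\vout)$ are the old and the new state. If counter $i\in\{2,3,4\}$ is incremented, then $\varphi_i(\vout)$ is marked \emph{pos} and $\varphi_5\varphi_i(\vout)=\varphi_i(\vin)$. If it is decremented, the same holds with $\vin$ and $\vout$ exchanged. Otherwise $\varphi_i(\vin)=\varphi_i(\vout)$, and this vertex is marked \emph{zero} if the counter is checked.
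\end{itemize}
Tiles have no further marks or function values. A \textbf{chain of length $m$} in a store $S$ is a sequence $h_0,\dots,h_{m+1}$ of homomorphisms into $S$, from the start tile, $m$ step tiles and the final tile in this order, such that $h_i(\vout)=h_{i+1}(\vin)$.

\begin{lemma}\label{lem:chain}
If some store has a chain of length $m$, then $M$ has an accepting run of length $m$. Conversely, such a run gives a chain of length $m$ in a finite store, with the vertices $h_i(\vout)$ pairwise distinct.
\end{lemma}
\begin{proof}
By induction on $i$, the vertex $h_i(\vout)$ represents the configuration reached by the first $i$ transitions of the chain. The final tile forces the last state to be $1$. For the converse, take one vertex for each position of the run and one vertex of value $l$ for each $l$ up to the largest entry in the run. Let $\varphi_1,\dots,\varphi_4$ send a position to the entries of its configuration.
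\end{proof}

A \textbf{colouring} of a store is any map $\chi$ from it to $\{0,1\}$. A colouring of a tile is \textbf{proper} if it satisfies $\chi(\vout)=1$ for the start tile, $\chi(\vin)\le\chi(\vout)$ for a step tile, and $\chi(\vin)=0$ for the final tile. Thus the tiles of a chain cannot all be coloured properly with agreement at the junctions.

For a vertex $p$ of a tile, a colouring $\chi$ of that tile and $0\le j\le7$, define two conditions:
\[
\begin{array}{l|l|l}
 & L_j(p,\chi) & R_j(p,\chi)\\ \hline
j\le5 & \varphi_j(p)\text{ exists and has colour }0 & \varphi_j(p)\text{ exists and has colour }1\\
j=6,7 & p\text{ is marked \emph{zero} and }\chi(p)=j-6 & p\text{ is marked \emph{pos} and }\chi(p)=j-6
\end{array}
\]
We say that $(p,\chi)$ \textbf{conflicts with} $(q,\chi')$ if $L_j(p,\chi)$ and $R_j(q,\chi')$ hold for some $j$. The following properties are immediate.
\begin{description}
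\item[(P1)] If $h,h'$ are homomorphisms from tiles to $S$ with $h(p)=h'(q)$, and $\chi$ colours $S$, then $(p,\chi h)$ does not conflict with $(q,\chi h')$.
\item[(P2)] $L_j(p,\chi)$ and $L_j(p,1-\chi)$ never both hold.
\item[(P3)] If neither of $(p,\chi)$ and $(q,\chi')$ conflicts with the other, then $\chi(\varphi_jp)=\chi'(\varphi_jq)$ whenever both sides exist ($0\le j\le5$), and $p,q$ do not carry different marks.
\end{description}

\subsection{The model of a machine}

Let $Y=\{0,1\}\cup E\cup V$. We call $0,1$ the \emph{colours}, the members of $E=\{e_0,\dots,e_7\}$ the \emph{errors}, and the members of $V=\{\alpha,\beta,*\}$ the \emph{flags}. A \emph{test} is a subset of $V$ or the set $V\cup E$.

\begin{definition}[The model $\I_M$]\label{def:model}
The model $\I=\I_M$ has no concept names and is the disjoint union of two components $\I_0$ and $\I_1$. Each component is the disjoint union of \textbf{sorts}: a copy of $Y$, and a set $X_t$ for each tile $t$. In $\I_0$, the sort $X_t$ consists of a point $\infty_t$ and all colourings of $t$. In $\I_1$ it consists of $\infty_t$ and the proper colourings.

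Each role $r$ has a \textbf{source} sort. The set $r(x)$ is contained in $Y$, depends only on the part of $x$ in the source, and is empty exactly when this part is empty. The 24 \textbf{inner} roles have source $Y$. For non-empty $y\subseteq Y$:
\[
\begin{array}{ll}
\U(y)=Y,\qquad \mathsf k(y)=\{0,1,*\},\qquad \pad(y)=y\cup\{*\},\\[2pt]
\cc(y)=\{0,1,*\}\text{ in }\I_0,\text{ and }\{*\}\text{ in }\I_1,\\[2pt]
\sh(y)=\{0,1,*\}\cup(y\cap E),\text{ together with }\alpha,\beta\text{ if $y$ meets }V,\\[2pt]
\ts T(y)=Y\text{ if $y$ meets $T$, and }Y\setminus\{*\}\text{ otherwise} & (T\text{ a test}),\\[2pt]
\rd_w(y)=Y\text{ if }w\in y,\text{ and }Y\setminus E\text{ otherwise} & (w\in\{0,1\}\cup E).
\end{array}
\]
The \textbf{outer} roles have a source $X_t$. There is a role $\rd_w$, defined as above, for $w=\infty_t$ and for each colouring $w$ of $t$. For $p\in t$ and $0\le j\le 7$ there are two \textbf{views}, given on singletons by
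\[
\begin{array}{l}
\lambda_{p,j}(\{\infty_t\})=\rho_{p,j}(\{\infty_t\})=Y,\\[2pt]
\lambda_{p,j}(\{\chi\})=\{\chi(p),\beta,*\},\text{ together with $e_j$ if }L_j(p,\chi),\\[2pt]
\rho_{p,j}(\{\chi\})=\{\chi(p),\alpha,*\},\text{ together with $e_j$ if }R_j(p,\chi),
\end{array}
\]
and extended by unions.
\end{definition}

All these maps preserve unions. Each is therefore the operation $\exists r$ of the relation $\{(w,w')\mid w\in r(\{w'\})\}$.

A scheme is valid in $\I$ exactly when it is valid in both components. From now on, a valuation takes its values in a single component. We write $v(a)=a^v\cap Y$ and $v_t(a)=a^v\cap X_t$.

We regard $Y$ as \emph{true} and $Y\setminus\{*\}$ as \emph{false}. Put $K=\mathsf k(\top)$ and $F=\ts\emptyset(\top)$, so that $F$ is false. On truth values, $\sqcap$ is conjunction, and disjunction is computed by
\[
u\vee u'\;:=\;\ts V\bigl(\sh(u\sqcap K)\sqcap u'\bigr).
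\]

The construction works as follows. A scheme can glue tiles together by asserting that two views share a colour. A faulty gluing produces a set that contains an error and no flag. With such a set, the roles $\rd_w$ turn every membership into a truth value, and lattice reasoning suffices. Without one, the tiles are glued into a store, where each chain is an accepting run. Only long chains then require many variables.

\subsection{Leaves and errors}

An \textbf{atom} is a variable or a concept that begins with an outer role. Every concept is built from $\top$ and atoms by $\sqcap$ and inner roles. Subconcepts and inductions refer to this construction, and do not enter atoms. A \textbf{leaf} is a concept that is not a conjunction and does not begin with $\pad$. The \emph{leaves of $a$} are the leaves from which $a$ is built by $\sqcap$ and $\pad$. If a subconcept of $a$ has empty value, so does $a$. Moreover,
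\begin{equation}\label{eq:leaf}
v(a)\setminus\{*\}\;\subseteq\;\bigcap_{f\text{ leaf of }a}v(f)\setminus\{*\},
\end{equation}
with equality if all proper subconcepts of $a$ have non-empty values.

Call $v$ \textbf{clean} if, for every variable $x$, the set $v(x)$ contains no error and each $v_t(x)$ is $\emptyset$, $X_t$, or a single colouring. Inspection of Definition~\ref{def:model} gives the following.

\begin{lemma}\label{lem:err}
Let $v$ be clean and let $f$ be a leaf. If $f=\sh(b)$, assume that $v(b)$ meets $V$ if it meets $E$. If $e_j\in v(f)$ and $\alpha\notin v(f)$, then $f$ is a view $\lambda_{p,j}(C)$, where $v_t(C)=\{\chi\}$ and $L_j(p,\chi)$ holds. The same is true with $\beta,\rho,R$ in place of $\alpha,\lambda,L$.
\end{lemma}

\section{A finite basis theorem for bounded machines}\label{sec:fb}

\begin{theorem}[Finite basis]\label{th:fb}
If $M$ is bounded, then $\I_M$ is finitely based.
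\end{theorem}

The proof occupies this section. Let $m_0$ bound the lengths of the accepting runs, let $N\geq13$ be the largest size of a sort, and put $n=N+m_0+4$. A \textbf{law} is a member of $\Sch_n(\I)$, and ``derivable'' means derivable from the laws.

Call a concept \textbf{reduced} if each of its atoms is a variable, has the form $r(x_1\sqcap\dots\sqcap x_l)$ with $0\le l\le N$, or is an empty concept $r(\U(\top))$. Every concept is derivably equivalent to a reduced one. This follows from Lemma~\ref{lem:helly} and the laws $r(r'(x))\sqsubseteq y$ for outer $r$.

\subsection{Defined concepts and propositions}

Fix a concept $\sigma$, which will be the left side of the scheme to be derived, and put $\gamma=\U(\sigma)$. Write $a\preceq b$ if $\gamma\sqcap a\sqsubseteq b$ is derivable, and $a\approx b$ if $a\preceq b\preceq a$. The preorder $\preceq$ is compatible with $\sqcap$. It is also compatible with each inner role $r$, by the law $\U(z)\sqcap r(x)\sqsubseteq r(\U(z)\sqcap x)$. If $a\preceq b$ and $v(\sigma)\neq\emptyset$, then $v(a)\subseteq v(b)$.

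Call $a$ \textbf{defined} if $\top\preceq\U(a)$. The concepts $\top$ and $\sigma$ are defined. If $a$ is defined, then so are its subconcepts, every $b\succeq a$, and $r(a)$ for every inner role $r$.

A premise $\U(a)$ with $a$ defined can be discharged. Hence any inclusion in at most $n$ variables that holds in $Y$ whenever certain concepts are non-empty yields an inequality $\preceq$, as soon as the instances of those concepts are defined. Inequalities stated below without comment arise in this way from Definition~\ref{def:model}.

A \textbf{proposition} is a concept $u\approx\ts T(a)$ with $a$ defined. It satisfies $u\approx\ts*(u)$. Modulo $\approx$, the propositions form a distributive lattice $\mathbb L$ under $\sqcap$ and $\vee$, with bounds $F$ and $\top$.

For defined $d$, the set
\[
\Phi_d=\{u\in\mathbb L\mid d\sqcap u\text{ is defined}\}
\]
is a filter. Indeed, since any two truth values are comparable, we have the law
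\[
\U(x\sqcap\ts*(y))\sqcap\U(x\sqcap\ts*(z))\sqsubseteq\U(x\sqcap\ts*(y)\sqcap\ts*(z)).
\]

\begin{definition}[Target, faithful valuation]
Let $\pp$ be a prime ideal of $\mathbb L$. A \textbf{target} for $\pp$ is a concept $d=\pad(f_1)\sqcap\dots\sqcap\pad(f_l)$, where $1\le l\le N$ and the $f_i$ are defined reduced leaves, such that $\pp$ is maximal among the ideals disjoint from $\Phi_d$. (Such a conjunction is always defined.)

A valuation $v$ is \textbf{faithful} to a defined concept $a$ if $v(a)\neq\emptyset$ and, for every test $T$, the set $v(a)$ meets $T$ exactly when $\ts T(a)\notin\pp$.
\end{definition}

\begin{proposition}\label{prop:real}
For every prime ideal $\pp$ there is a valuation $v$ that is faithful to all defined concepts. If a target $d$ for $\pp$ is given, $v$ can be chosen with $v(d)=\{*\}$.
\end{proposition}

We fix $\pp$, and $d$ if it is given, and prove this in the next three subsections.

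\subsection{Local realizations}

Put $\widehat a=\pad(a)\sqcap K$. For non-empty $a$, this consists of $*$ and the colours in $a$. For defined $a,b$ write
\[
a\trianglelefteq b\ \text{ if }\ \widehat a\preceq\widehat b,\qquad\quad
a\frown b\ \text{ if }\ \widehat a\sqcap\widehat b\sqcap u\text{ is defined for some }u\in\pp .
\]
The relation $\frown$ is symmetric, and is preserved when either side is increased with respect to $\trianglelefteq$. Finitely many instances of $\frown$ have a common witness $u$. We have $a\trianglelefteq f$ for each leaf $f$ of $a$. Every defined view $f$ satisfies $f\frown f$, with witness $F$.

Let $\theta$ be a substitution, and let $\mathcal A$ be a finite set of concepts, called \emph{patterns}. Assume that they contain at most $n-1$ variables altogether, and that $A\theta$ is defined for each $A\in\mathcal A$. A \textbf{realization} is a valuation $v$ such that, for all $A,B\in\mathcal A$ and all tests $T$:
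\begin{itemize}
\item $v(A)\neq\emptyset$;
\item $v(A)$ misses $T$ if $\ts T(A\theta)\in\pp$;
\item $v(A)$ and $v(B)$ share a colour if $A\theta\frown B\theta$.
\end{itemize}
It is \textbf{exact} if, in addition, $v(A)$ meets $T$ whenever $\ts T(A\theta)\notin\pp$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(i)] If $A_1,A_2\in\mathcal A$ and $A_1\theta\frown A_2\theta$ fails, there is a realization in which $v(A_1)$ and $v(A_2)$ share no colour.
\item[(ii)] There is an exact realization. Given $A_0\in\mathcal A$ with $A_0\theta=d$, it can be chosen with $v(A_0)=\{*\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the conjunction of the concepts $\ts T(A)$ with $\ts T(A\theta)\notin\pp$, and let $Q$ be the disjunction of the others. Then $P\theta\notin\pp$ and $Q\theta\in\pp$. Take a new variable $z$ and put $Z=\ts*(z)$. Let $H$ be the conjunction of $\U(z)$, all $\U(A)$, and all $\U(\widehat A\sqcap\widehat B\sqcap Z)$ with $A\theta\frown B\theta$. Extend $\theta$ by $z\mapsto u$, where $u\in\pp$ witnesses these instances of $\frown$. Then $H\theta\approx\top$. Any valuation that makes $H$ non-empty and $Q\vee Z$ false is a realization.

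If (i) fails, then $H\sqsubseteq\U(\widehat{A_1}\sqcap\widehat{A_2}\sqcap(Q\vee Z))$ is a law. Its $\theta$-instance gives $A_1\theta\frown A_2\theta$, a contradiction.

If there is no exact realization, then $H\sqcap P\sqsubseteq Q\vee Z$ is a law. This gives $P\theta\in\pp$, again a contradiction.

Finally, let $A_0\theta=d$. By maximality of $\pp$, we can enlarge $u$ within $\pp$ so that $P\theta\vee u\in\Phi_d$. Consider the scheme
\[
H\sqcap\U(A_0\sqcap(P\vee Z))\sqsubseteq\U(A_0\sqcap(Q\vee Z)).
\]
If it were a law, $Q\theta\vee u$ would lie in $\Phi_d\cap\pp$. So some valuation $v$ refutes it. Under $v$, the concept $H$ is non-empty, $Q\vee Z$ is false, and $v(A_0)=\{*\}$. Hence $P$ is true, and $v$ is exact.
\end{proof}

In particular, the empty atoms $r(\U(\top))$ are not defined.

We write $x.p$ for $\lambda_{p,0}(x)$. For each tile $t$, fix $p\in t$ and put $\pi_t(x)=\ts\alpha(x.p)$. This concept is non-empty exactly when $v_t(x)\neq\emptyset$, and true exactly when $\infty_t\in v_t(x)$. If an atom $r(x_1\sqcap\dots\sqcap x_l)$ with source $X_t$ is defined, so is each $\pi_t(x_i)$.

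\subsection{First case: an error without a flag}

Suppose that some defined $a_0$ has $\ts V(a_0)\in\pp$ and $\ts{V\cup E}(a_0)\notin\pp$. Include among the patterns a variable $z_0$ with $z_0\theta=a_0$. In an exact realization, $\sh(z_0)\sqcap F$ then consists of both colours and at least one error. So the \emph{probe}
\[
\sh(z_0)\sqcap F\sqcap\rd_w(A)
\]
meets $V\cup E$ exactly when $w\in A^v$. The $\theta$-instance of this probe is defined whenever $\rd_w(A\theta)$ is.

Consequently, in an exact realization that includes $A$ and its probes for $w\in\{0,1\}\cup E$, the set $v(A)$ depends only on $\pp$ and $a=A\theta$. Call it $|a|$. Likewise, if $\theta$ fixes $x$ and $\pi_t(x)$ is defined, the probes with source $X_t$ determine $v_t(x)$. Call it $|x|_t$. We always include $\cc(\top)$ and its probes, so that all these realizations lie in the same component.

In that component, let $v(x)=|x|$ and $v_t(x)=|x|_t$ whenever these sets exist, and complete $v$ arbitrarily. We claim that $v(a)=|a|$ for every defined reduced $a$. Each step of the induction is read off a single exact realization with probes:
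\begin{itemize}
\item for $\top$ or an atom, use the concept itself as a pattern, with $\theta$ fixing its variables;
\item for $b\sqcap b'$, use $z$, $z'$ and $z\sqcap z'$, with $z\theta=b$ and $z'\theta=b'$;
\item for $r(b)$, use $z$ and $r(z)$, with $z\theta=b$.
\end{itemize}
At most $N+1$ variables occur in each step. Thus $v$ is faithful to all defined concepts. If $d$ is given, then $v(d)=|d|=\{*\}$ by Lemma~\ref{lem:local}(ii).

\subsection{Second case: every error comes with a flag}

Suppose now that, for all defined $a$,
\begin{equation}\label{eq:off}
\ts V(a)\in\pp\quad\Longrightarrow\quad\ts{V\cup E}(a)\in\pp .
\end{equation}
Call $(x,t)$ a \textbf{piece} if $\pi_t(x)$ is defined and lies in $\pp$. Its \textbf{ports} are the concepts $x.p$ with $p\in t$. They are defined.

\paragraph{Step 1: realizing finitely many pieces.}
Take at most $m_0+2$ pieces, and let $u\in\pp$ witness all relations $x.p\frown y.q$ between their ports. For such a pair, with $p\in t$ and $q\in t'$, and for each $j$, put
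\[
b=\lambda_{p,j}(x)\sqcap\rho_{q,j}(y)\sqcap\ts*(u).
\]
This concept is defined, since $\widehat{x.p}\sqcap\widehat{y.q}\sqcap u\preceq b$. Also $\ts V(b)\preceq\pi_t(x)\vee\pi_{t'}(y)\vee u\in\pp$. So $\ts{V\cup E}(b)\in\pp$ by~\eqref{eq:off}.

Include these concepts among the patterns, with one new variable in place of $u$. Include the ports and the concepts $\pi_t(x)$ too. In any realization, $v_t(x)$ is then a non-empty set of colourings. Moreover, if $x.p\frown y.q$, then $(p,\chi)$ does not conflict with $(q,\chi')$ for any $\chi\in v_t(x)$ and $\chi'\in v_{t'}(y)$. Applying this to $x.p\frown x.p$ and $j=0$, for all $p\in t$, shows that $v_t(x)$ is a single colouring $\chi_x$. By (P3),
\begin{equation}\label{eq:tame}
x.p\frown y.q\ \Longrightarrow\
\begin{cases}
\chi_x(\varphi_jp)=\chi_y(\varphi_jq)\text{ whenever both exist }(0\le j\le 5),\\
p\text{ and }q\text{ do not carry different marks.}
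\end{cases}
\end{equation}
Whenever Lemma~\ref{lem:local} is applied to pieces below, these patterns are included.

\paragraph{Step 2: the pieces form a store.}
For defined $a,b$ and a port $x.p$,
\begin{equation}\label{eq:trans}
a\frown x.p\ \text{ and }\ x.p\frown b\quad\Longrightarrow\quad a\frown b .
\end{equation}
Otherwise, represent $a$ and $b$ by new variables. Lemma~\ref{lem:local}(i) gives a realization in which they share no colour, although both contain $\chi_x(p)$. Thus $\frown$ is an equivalence relation on ports.

In the same way, Lemma~\ref{lem:local}(i) and~\eqref{eq:tame} show that $x.p\frown y.q$ implies $x.\varphi_j(p)\frown y.\varphi_j(q)$ when both exist. Since realizations exist, \eqref{eq:tame} also shows that equivalent ports do not carry different marks. The classes of ports therefore form a store $S$. For each piece $(x,t)$, the map $h_x$ sending $p$ to the class of $x.p$ is a homomorphism $t\to S$.

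Suppose that $x$ and $y$ occur in a defined reduced atom with source $X_t$, and that $(x,t)$ and $(y,t)$ are pieces. Then $h_x=h_y$ on $t$. Indeed, $f=\lambda_{p,0}(x\sqcap y)$ is defined, and we have $f\frown f$, $f\trianglelefteq x.p$ and $f\trianglelefteq y.p$.

\paragraph{Step 3: faithful valuations.}
Let $\mathcal G$ be the set of defined concepts $b$ with $b\frown b$. A \emph{choice} is a colouring $\chi$ of $S$ together with a map $\kappa:\mathcal G\to\{0,1\}$ such that $\kappa(b)=\chi h_x(p)$ whenever $x.p$ is a port and $b\trianglelefteq x.p$. Every $\chi$ extends to a choice, because two ports above the same $b\in\mathcal G$ are equivalent. Given a choice, put
\[
\col(a)=\{\kappa(b)\mid b\in\mathcal G,\ b\trianglelefteq a\}.
\]
This set is monotone with respect to $\trianglelefteq$, and is non-empty exactly when $a\frown a$. Define a clean valuation by
\[
v(x)=\col(x)\cup\{w\in V\mid\ts w(x)\notin\pp\},\qquad
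v_t(x)=\begin{cases}\{\chi h_x\}&\text{if $(x,t)$ is a piece,}\\ X_t&\text{otherwise,}\end{cases}
\]
with $v(x)=\emptyset$ if $x$ is not defined. We may take $v$ in $\I_0$. We may instead take it in $\I_1$, provided that every $\chi h_x$ is proper and $\cc(\top)\notin\mathcal G$.

We prove by induction on defined reduced concepts $a$ that
\begin{enumerate}
\item[(1)] $v(a)\cap V=\{w\in V\mid\ts w(a)\notin\pp\}$;
\item[(2)] $\col(a)\subseteq v(a)$;
\item[(3)] if $v(a)$ has no flag, then it has a colour and no error.
\end{enumerate}
Together with~\eqref{eq:off}, these imply that $v$ is faithful to $a$.

(1) This is clear for variables and $\top$. For another atom $r(x_1\sqcap\dots\sqcap x_l)$, the argument meets $X_t$ by Step~2. The flags of the atom then depend only on whether all $\pi_t(x_i)$ are true. The flags of $b\sqcap b'$ and of $r(b)$ depend only on which tests the non-empty values of $b$ and $b'$ meet. In each case (1) follows by comparing $v$ with an exact realization, whose patterns are the atom and the $\pi_t(x_i)$, or $z,z',z\sqcap z'$, or $z,r(z)$.

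(2) For variables this holds by definition. For $\sqcap$ and $\pad$ it follows from monotonicity. If $a$ is a view at $p\in t$ and its argument contains a variable $x$ with $(x,t)$ a piece, then $a\trianglelefteq x.p$, so $\col(a)\subseteq\{\chi h_x(p)\}\subseteq v(a)$. If $a=\cc(b)$ and $v$ is in $\I_1$, then $a\approx\cc(\top)$ and $\col(a)=\emptyset$. In all other cases $v(a)$ contains both colours.

(3) By (1) and~\eqref{eq:off}, the proposition $u=\ts{V\cup E}(a)$ lies in $\pp$. Since $\widehat a\sqcap u$ is defined, $a\frown a$. So $v(a)$ has a colour by (2). Suppose that $e_j\in v(a)$. By~\eqref{eq:leaf}, some leaf of $a$ lacks $\alpha$, some leaf lacks $\beta$, and both contain $e_j$. By Lemma~\ref{lem:err}, there are ports $x.p$ and $y.q$ above $a$ with $L_j(p,\chi h_x)$ and $R_j(q,\chi h_y)$. But $a\frown a$ gives $h_x(p)=h_y(q)$, contradicting (P1).

If no target is given, any choice in $\I_0$ now proves Proposition~\ref{prop:real}.

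\paragraph{Step 4: the target.}
Let $d=\pad(f_1)\sqcap\dots\sqcap\pad(f_l)$. Represent $f_i$ by the pattern $r(z_i)$ if it begins with a role $r$, and by itself otherwise. Lemma~\ref{lem:local}(ii) gives an exact realization $v_0$ of these patterns in which the resulting pattern for $d$ has value $\{*\}$. By (1), every valuation of Step~3 has $v(d)\cap V=\{*\}$. There are also leaves $f,f'$ among the $f_i$ whose patterns lack, under $v_0$, the colours $1$ and $0$ respectively. Hence $f\frown f'$ fails.

Suppose first that $f$ or $f'$ begins with $\cc$. Its pattern then has no colour under $v_0$, so $\cc(\top)\notin\mathcal G$. We claim that no chain in $S$ consists of homomorphisms of pieces. By Lemma~\ref{lem:chain} and boundedness, such a chain would involve at most $m_0+2$ pieces. Lemma~\ref{lem:local}(i) realizes these pieces with no colour in $\cc(\top)$, hence in $\I_1$. Their colourings are then proper, and agree at the junctions by~\eqref{eq:tame}. This is impossible.

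Now let $\chi(s)=1$ exactly when $s$ can be reached from the $\vout$ vertex of a start piece by passing from $\vin$ to $\vout$ through step pieces. By the claim, every $\chi h_x$ is proper. Step~3 gives a faithful valuation $v$ in $\I_1$. The leaf that begins with $\cc$ has value $\{*\}$, so $v(d)=\{*\}$.

Suppose next that neither leaf begins with $\cc$. Then each of $f,f'$ is a variable, or a view that lacks a flag under $v_0$. By exactness and (1), such a view also lacks a flag under every valuation of Step~3. It thus has exactly one colour, and it lies in $\mathcal G$. In both cases
\[
v(f)\cap\{0,1\}=\col(f),\qquad v(f')\cap\{0,1\}=\col(f').
\]
Put $\kappa(b)=0$ exactly when $b\frown f$, and $\chi h_x(p)=0$ exactly when $x.p\frown f$. By~\eqref{eq:trans}, this is a well-defined choice. It has $\col(f)\subseteq\{0\}$ and $\col(f')\subseteq\{1\}$.

Let $v$ and $\bar v$ be the valuations in $\I_0$ given by $(\chi,\kappa)$ and $(1-\chi,1-\kappa)$. Neither $v(d)$ nor $\bar v(d)$ contains a colour. By~\eqref{eq:leaf} and (1), some $f_i$ lacks $\alpha$ under both valuations. By Lemma~\ref{lem:err} and (P2), it contains an error under at most one of them. So one of $v(d)$, $\bar v(d)$ equals $\{*\}$. This proves Proposition~\ref{prop:real}.

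\subsection{Completeness}

\begin{lemma}\label{lem:def}
If $\gamma\sqsubseteq\U(a)$ is valid, then $a$ is defined.
\end{lemma}
\begin{proof}
We may assume that $a$ is reduced, and argue by induction. Lemma~\ref{lem:few} covers $\top$ and atoms. For an inner role $r$, the concepts $\U(r(b))$ and $\U(b)$ are derivably equivalent.

Let $a=b\sqcap b'$, where $b$ and $b'$ are defined by induction. Put $u=\ts*(b)\sqcap\ts*(b')$. We have $b\approx\pad(b)\sqcap\ts*(b)$, and similarly for $b'$. The role $\pad$ is idempotent and distributes over defined conjunctions. Hence, modulo $\approx$, the concept $a$ is the conjunction of $u$ and the $\pad(f)$, where $f$ ranges over its leaves.

Suppose that $a$ is not defined. By Lemma~\ref{lem:helly} for the role $\U$, there is a conjunction $d$ of at most $N$ of the $\pad(f)$ with $u\notin\Phi_d$. Choose an ideal $\pp\ni u$ that is maximal among those disjoint from $\Phi_d$. It is prime, because $\mathbb L$ is distributive, and $d$ is a target for it. Proposition~\ref{prop:real} gives $v$ with $v(\sigma)\neq\emptyset$, $u$ false and $v(d)=\{*\}$. Then $v(a)\subseteq v(d\sqcap u)=\emptyset$, contrary to the hypothesis.
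\end{proof}

\begin{lemma}\label{lem:good}
If $a$ and $b$ are defined and $\gamma\sqcap a\sqsubseteq b$ is valid, then $a\preceq b$.
\end{lemma}
\begin{proof}
Call $b$ \emph{good} if validity of $\gamma\sqcap a\sqsubseteq b$ implies $a\preceq b$ for all defined $a$. Good concepts are closed under $\approx$ and $\sqcap$. By Lemma~\ref{lem:few}, they include all concepts with at most $N$ variables.

\emph{Every proposition $u$ is good.} If $\gamma\sqcap a\sqsubseteq u$ is valid, so is $\gamma\sqcap\ts*(a)\sqsubseteq u$. If $\ts*(a)\not\preceq u$, take a prime ideal that contains $u$ and omits $\ts*(a)$. A faithful valuation then refutes this last scheme. Hence $a\preceq\ts*(a)\preceq u$.

\emph{If $b$ is defined, and $g$ is $\sh\circ\pad$ or an inner role $\rd_w$, then $g(b)$ is good.} These maps $g$ preserve non-empty intersections. For an inner role $r$, the map $g\circ r$ on non-empty subsets of $Y$ is either constant in each component or again one of these maps. The assertion follows by induction on reduced $b$.

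\emph{If $b$ is defined, then $\sh(b)$ is good.} Let $\gamma\sqcap a\sqsubseteq\sh(b)$ be valid. Then $\gamma\sqcap a\sqsubseteq\sh(\pad(b))$ and $\gamma\sqcap\ts{\{\alpha,\beta\}}(a)\sqsubseteq\ts V(b)$ are valid. By the two preceding paragraphs they are derivable. Therefore
\begin{align*}
a&\preceq a\sqcap\sh(\pad(b))
\preceq\sh\bigl(\pad(b)\sqcap(\ts{\{\alpha,\beta\}}(a)\vee\ts V(b))\bigr)\\
&\approx\sh(\pad(b)\sqcap\ts V(b))\approx\sh(b).
\end{align*}

Finally, we show by induction that $b$ and $\pad(b)$ are good for every defined reduced $b$. For $\top$ and atoms, at most $N$ variables occur. For $\sqcap$ and $\pad$, use distributivity and idempotence of $\pad$. If $b$ begins with $\ts T$, then $b$ is a proposition and $\pad(b)\approx\top$. In the remaining cases $\pad(b)\approx b$, and $b$ either is covered above or is equivalent under $\approx$ to a concept without variables.
\end{proof}

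\begin{proof}[Proof of Theorem~\ref{th:fb}]
Let $\sigma\sqsubseteq\tau$ be valid. We may treat the conjuncts of $\tau$ separately, and by Lemma~\ref{lem:few} we may assume that $\tau$ begins with a role. Then $\sigma\sqsubseteq\U(\top)$ is valid, hence derivable by Lemma~\ref{lem:few}. The law $x\sqcap\U(\top)\sqsubseteq\U(x)$ now yields $\sigma\sqsubseteq\gamma$. By Lemma~\ref{lem:def}, $\tau$ is defined. By Lemma~\ref{lem:good}, $\gamma\sqcap\sigma\sqsubseteq\tau$ is derivable, and hence so is $\sigma\sqsubseteq\tau$. Theorem~\ref{th:bir} completes the proof.
\end{proof}

\section{An undecidability theorem for the DL $\EL$}\label{sec:und}

\begin{theorem}[No finite basis]\label{th:nfb}
If $M$ is not bounded, then $\I_M$ is not finitely based.
\end{theorem}
\begin{proof}
Fix any $n$. By Lemma~\ref{lem:chain}, some finite store $S$ has a chain $h_0,\dots,h_{m+1}$ with $m\geq n$ in which the vertices $s_i=h_i(\vout)$, $0\le i\le m$, are distinct.

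Build a model $\J$ like a component in Definition~\ref{def:model}, with the following changes. The set $\{0,1\}$ is replaced by $S$, the set $E$ by $\emptyset$, and the colourings of $t$ by those $h_i$ whose domain is $t$. We put $\cc(y)=\{*\}$. Thus $Y=S\cup V$, each $\rd_w$ sends non-empty subsets of its source to $Y$, and for instance $\lambda_{p,j}(\{h_i\})=\{h_i(p),\beta,*\}$.

The \emph{admissible} subsets of $\J$ are the whole domain, the singletons $\{h_i\}$, and the sets $y\subseteq Y$ with $|y\cap S|\le1$ or $S\subseteq y$. They are closed under intersection and under all roles. So the schemes that hold under all admissible valuations are closed under derivation. We show that they include $\Sch_n(\I)$ but not $\Sch(\I)$.

\medskip\noindent\emph{A valid scheme that fails.}
Let $B$ be the disjunction of the concepts
\[
\ts{V\cup E}\bigl(\lambda_{p,0}(x_i)\sqcap\rho_{p,0}(x_i)\sqcap F\bigr),
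\]
where $0\le i\le m+1$ and $p$ ranges over the domain $t_i$ of $h_i$. Let $G$ be the conjunction of the concepts $\U(x_i.\vout\sqcap x_{i+1}.\vin\sqcap K\sqcap F)$ for $0\le i\le m$. Consider
\begin{equation}\label{eq:long}
G\sqsubseteq\U(\cc(\top)\sqcap B).
\end{equation}
If $G$ is non-empty, then $B$ is a truth value. This settles validity in $\I_0$. In $\I_1$, if $B$ were false, each $v_{t_i}(x_i)$ would be a single proper colouring, and $G$ would make these colourings agree at the junctions. So $B$ is true, and~\eqref{eq:long} is valid in $\I$. In $\J$, under $x_i\mapsto\{h_i\}$, the concept $G$ is true and $B$ is false. So~\eqref{eq:long} fails there.

\medskip\noindent\emph{The schemes of $\Sch_n(\I)$ hold.}
Let $C\sqsubseteq D$ be such a scheme, and let $\eta$ be an admissible valuation. Replace by $\top$ the variables whose value is the whole domain, and give the value $\emptyset$ to the variables that do not occur. For each colouring $\chi$ of $S$, define a clean valuation $v_\chi$ in $\I_0$ by
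\[
x\mapsto\{\chi h_i\}\ \text{ if }x^\eta=\{h_i\},\qquad
x\mapsto\chi[x^\eta\cap S]\cup(x^\eta\cap V)\ \text{ otherwise.}
\]
Some $\{h_{i_0}\}$ is not the value of any variable. Choose a colouring $\chi^1$ with $\chi^1(s_i)=1$ exactly when $i<i_0$. Then $\chi^1h_i$ is proper for all $i\neq i_0$. So the same formula, applied to $\chi^1$, defines a clean valuation $v^1$ in $\I_1$. Let $\mathcal V$ consist of $v^1$ and all $v_\chi$.

\emph{Claim A.} Let $\eta(a)\neq\emptyset$, and let $v\in\mathcal V$ have colouring $\chi$. Then $v(a)\cap V=\eta(a)\cap V$ and $\chi[\eta(a)\cap S]\subseteq v(a)$. Moreover, $v(a)$ has no error if it has no flag.

We argue by induction. The first two assertions follow from the definitions of the roles and the induction hypothesis. For the third, $\eta(a)$ has no flag and so contains some $s\in S$. Suppose that $e_j\in v(a)$. By~\eqref{eq:leaf} and Lemma~\ref{lem:err}, $a$ has leaves $\lambda_{p,j}(C_1)$ and $\rho_{q,j}(C_2)$, with $C_1^\eta=\{h_i\}$ and $C_2^\eta=\{h_{i'}\}$, such that $(p,\chi h_i)$ conflicts with $(q,\chi h_{i'})$. Both leaves contain $s$ under $\eta$. So $h_i(p)=s=h_{i'}(q)$, contradicting (P1).

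Now let $f$ be a leaf with $\eta(f)\neq\emptyset$ and $S\not\subseteq\eta(f)$. Either $f$ begins with $\cc$, in which case $v^1(f)=\{*\}$, or $f$ is a variable or a view, in which case
\begin{equation}\label{eq:exactcol}
v_\chi(f)\cap\{0,1\}=\chi[\eta(f)\cap S]\quad\text{for all }\chi .
\end{equation}

\emph{Claim B.} If $\eta(a)=\emptyset$, then $v(a)=\emptyset$ for some $v\in\mathcal V$.

We may assume that all proper subconcepts of $a$ are non-empty under $\eta$. Then $a$ is an atom or a conjunction. An atom is empty under every $v_\chi$, unless its argument contains variables with distinct values $\{h_i\}$ and $\{h_{i'}\}$ in its source. In that case choose $\chi$ with $\chi h_i\neq\chi h_{i'}$.

If $a$ is a conjunction, then $v(a)$ has no flag for any $v\in\mathcal V$, by Claim~A. If a leaf begins with $\cc$, then $v^1(a)=\emptyset$. Otherwise, by~\eqref{eq:leaf} in $\J$, either some leaf misses $S$ or two leaves meet $S$ in distinct singletons. By~\eqref{eq:exactcol}, there is a $\chi$ such that $a$ has no colour under $v_\chi$ and none under $v_{1-\chi}$. Some leaf lacks $\alpha$ under both valuations. By Lemma~\ref{lem:err} and (P2), it has no error under one of them, and this valuation makes $a$ empty.

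\medskip
Suppose finally that $w\in C^\eta\setminus D^\eta$. If $w\notin Y$, then $C$ is a conjunction of variables and $\top$. Validity in $\I$ forces each conjunct of $D$ to be $\top$ or a variable of $C$, which is a contradiction. So $w\in Y$, and $v(C)\neq\emptyset$ for all $v\in\mathcal V$ by Claim~A. By Claim~B, $\eta(D)\neq\emptyset$. By Claim~A, $w$ is not a flag. Hence $w\in S$, and some leaf $f$ of $D$ has $w\notin\eta(f)$.

If $f$ begins with $\cc$, then $\chi^1(w)\in v^1(C)\setminus v^1(D)$. Otherwise let $\chi$ take the value $1$ only at $w$. Then $1\in v_\chi(C)\setminus v_\chi(D)$ by~\eqref{eq:exactcol}. Both cases contradict the validity of $C\sqsubseteq D$.
\end{proof}

\begin{theorem}[Undecidability]\label{th:main}
The problem whether the $\EL$ schemes valid in a given finite model have a finite basis is $\Sigma^0_2$-hard. In particular, neither this problem nor its complement is recursively enumerable.
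\end{theorem}
\begin{proof}
The model $\I_M$ is computable from $M$. Apply Lemma~\ref{lem:hard} and Theorems~\ref{th:fb} and~\ref{th:nfb}.
\end{proof}

The bound in Birkhoff's theorem therefore cannot be supplied effectively, even for the models where some bound works.

\begin{corollary}
There is no total computable function $b$ such that every finitely based finite model $\I$ has a basis contained in $\Sch_{b(\I)}(\I)$.
\end{corollary}
\begin{proof}
Validity in a finite model is decidable. Given $b$, being finitely based would mean that every valid scheme has a derivation from $\Sch_{b(\I)}(\I)$. This is a $\Pi^0_2$ condition, so it is not $\Sigma^0_2$-hard.
\end{proof}

\section{Extension to a fixed signature and to other fragments}\label{sec:ext}

Only the outer roles of $\I_M$ depend on $M$, and two roles can replace them.

\begin{theorem}[Fixed signature]
Theorem~\ref{th:main} holds for models over a fixed signature with 26 role names and no concept names.
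\end{theorem}
\begin{proof}
Let $r_1,\dots,r_k$ be the outer roles. In each of $\I_0$, $\I_1$ and $\J$, identify $Y$ with the block $Y\times\{0\}$, add blocks $Y\times\{i\}$ for $1\le i\le k$, and replace the outer roles by
\[
\ld(x)=\bigcup_{i=1}^k r_i(x)\times\{i\},\qquad
\nx(x)=\{(w,i)\mid i\geq0,\ (w,i+1)\in x\}.
\]
This gives models $\I'$ and $\J'$. We show that $\I'$ is finitely based exactly when $M$ is bounded.

Translate a new concept $C$ into old concepts $C_0,\dots,C_k$, which describe its extension on the old domain and on the $k$ new blocks. A variable $x$ becomes $x^{(0)}$ in $C_0$ and $x^{(i)}\sqcap\U(\top)$ in $C_i$ for $i\geq1$, where the $x^{(i)}$ are distinct variables. Likewise $\top$ becomes $\top$ or $\U(\top)$. The translation commutes with $\sqcap$, and
\[
\nx(C)_i=C_{i+1}\ \ (i<k),\qquad \ld(C)_i=r_i(C_0)\ \ (i\geq1),\qquad r(C)_0=r(C_0)\ \ (r\text{ inner}).
\]
In all other cases the result is an empty concept without variables. Then $C\sqsubseteq D$ holds under a valuation exactly when all $C_i\sqsubseteq D_i$ hold under the corresponding valuation of the old model.

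Let $M$ be unbounded. Call a subset of $\J'$ admissible if its old part and each of its new blocks are admissible. These sets are closed under the operations. If $\J$ is built for $n(k+1)$ variables, then $\Sch_n(\I')$ holds under all admissible valuations. For an old concept $C$, form $C^\sharp$ by replacing each $r_i(\cdot)$ with $\U(\top)\sqcap\nx^i(\ld(\cdot))$. The $\sharp$-translation of~\eqref{eq:long} is valid in $\I'$ and fails under an admissible valuation. So $\I'$ is not finitely based.

Let $M$ be bounded. The $\sharp$-translation preserves derivations. It also preserves validity, because translated concepts behave at the new points as they do at the points of $X_t$. By Theorem~\ref{th:fb}, the translation of $\Sch(\I)$ is thus derivable from $\Sch_n(\I')$ for some $n>N$. We work with derivations from $\Sch_n(\I')$.

The role $\nx$ distributes over $\sqcap$, and Lemma~\ref{lem:helly} applies to $\ld$. The concepts $\nx(r(x))$ for inner $r$, and $\ld(r(x))$ for any $r$, are empty. So every concept is derivably equivalent to one built, by $\sqcap$ and inner roles, from concepts with at most $N$ variables.

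Let $C\sqsubseteq D$ be valid in $\I'$, with both sides in this form. By Lemma~\ref{lem:few}, we may assume that $D$ begins with an inner role, and then $C\sqsubseteq\U(\top)$ is derivable. Let $\theta$ send $x^{(i)}$ to $\nx^i(x)$. If $A$ has at most $N$ variables, the inclusions between $\U(\top)\sqcap A$ and $\U(\top)\sqcap(A_0)^\sharp\theta$ lie in $\Sch_n(\I')$. As inner roles read only $Y$, these inclusions are derivable for $A=C$ and $A=D$ by induction. Finally, $C_0\sqsubseteq D_0$ is valid in $\I$, so $(C_0)^\sharp\theta\sqsubseteq(D_0)^\sharp\theta$ is derivable. Hence so is $C\sqsubseteq D$.
\end{proof}

By a \emph{fragment} of $\ALC$ we mean the language with concept names, variables, $\top$, $\bot$, $\sqcap$, and a chosen subset of $\{\sqcup,\neg,\exists,\forall\}$. A model is finitely based in a fragment if its algebra of subsets, with the operations of the fragment, has a finite basis of identities.

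\begin{theorem}[Fragments]
Every finite model is finitely based in a given fragment if and only if the chosen subset is neither $\{\exists\}$ nor $\{\exists,\forall\}$.
\end{theorem}
\begin{proof}
If $\sqcup$ or $\neg$ is present, the lattice operations are term operations, so the algebra generates a congruence-distributive variety. Baker's theorem~\cite{Bak} states that a finite algebra of finite signature in such a variety is finitely based.

If the subset is contained in $\{\forall\}$, then $\forall r$ distributes over $\sqcap$, and every concept is derivably a conjunction of concepts with at most one variable. The proof of Lemma~\ref{lem:few} and Birkhoff's theorem give a finite basis.

For $\{\exists\}$, use Theorem~\ref{th:nfb}, noting that $\bot$ is definable in $\I_M$.

For $\{\exists,\forall\}$, take an unbounded $M$. Extend $\I$ and $\J$ by a point $\delta$ that is a successor of every point, itself included, under every role. Let a concept name $W$ denote the old domain. On subsets of $W$, the operation $\exists r$ is unchanged and $\forall r$ returns $\emptyset$. Both operations fix the new domain. So, when variables range over subsets of $W$, every concept simplifies either to $\top$ or to an old concept with $W$ in place of $\top$. The simplification is the same in both models.

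The admissible subsets of $\J$, together with the new domain, form a subalgebra. It satisfies each inclusion in $n$ variables that is valid in the extension of $\I$. To see this, substitute $\top$ for the variables whose value is the new domain, and simplify. Either the right side becomes $\top$, or we obtain a member of $\Sch_n(\I)$. On the other hand, \eqref{eq:long} with $W$ for $\top$ and $x_i\sqcap W$ for $x_i$ is valid in the extension of $\I$ and fails in the subalgebra. As $n$ is arbitrary, there is no finite basis.
\end{proof}

\section{Conclusion}

Without variables, finite models have finite bases in both $\ALC$ and $\EL$. With variables, the finite basis theorem persists for $\ALC$, while for $\EL$ it fails and the finite models that satisfy it cannot be recognized. In algebraic terms, Tarski's finite basis problem remains undecidable for full power sets equipped with intersection, a top element and unary union-preserving operators.

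Three questions are left open. The first is the exact complexity of the problem, which is $\Sigma^0_2$-hard and, by its definition, in $\Sigma^0_3$. The second is whether it is undecidable for a single role. The third is whether it is undecidable in the presence of both $\exists$ and $\forall$, where we have shown only that finite bases need not exist.

\end{document}
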